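\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\cN}{\mathcal N}
\newcommand{\grad}{\nabla\omega}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title{Kullback--Leibler Projections Are Mirror Descent Steps\\ Exactly for Generalized Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

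\begin{document}
\maketitle

\begin{abstract}
Mishchenko showed that the Kullback--Leibler projection onto a hyperplane with a 0/1 normal is a mirror descent step, which makes Sinkhorn's algorithm a stochastic mirror descent method. We find all convex constraints with this property. The projection onto a closed convex set is an entropic mirror step on some differentiable function if and only if the set is a generalized polymatroid. The function is then explicit, unique up to a constant, convex and 1-relatively smooth. For polyhedral constraints we also solve the problem for every separable analytic mirror map, and for sets of fixed total mass we show that adaptive stepsizes give no new examples. As an application, the mirror descent form of Sinkhorn's algorithm and its $O(1/k)$ last-iterate bound extend to capacity, partial-mass and matroid constraints.
\end{abstract}

\section{Introduction}
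In optimal transport one looks for the cheapest way to move a distribution $p\in\R^N$ onto a distribution $q\in\R^N$, given a cost matrix $M$. With the entropic regularization of Cuturi~\cite{cuturi}, this amounts to the projection problem
\begin{align*}
	\min_{X\in\R_+^{N\times N}} \KL(X\|X^0)\quad\text{s.t.}\quad X\1=p,\ X^\top\1=q,
\end{align*}
where $X^0=\exp(-M/\gamma)$, $\gamma>0$ and $\KL(x\|y)\eqdef\sum_j (x_j\log\frac{x_j}{y_j}-x_j+y_j)$. Sinkhorn's algorithm~\cite{sinkhorn} solves it by projecting onto the two constraints in turn. Many related problems are treated by projections too, including barycenters, partial transport and transport with capacities~\cite{benamou}.

Mishchenko~\cite{mishchenko} proved that for $a\in\{0,1\}^d$ the projection onto $\{z:\ip{a}{z}=b\}$ is a mirror descent step on $\KL(\ip{a}{x}\|b)$ with stepsize 1. He concluded that Sinkhorn's algorithm is stochastic mirror descent. L\'eger~\cite{leger} then wrote a full Sinkhorn iteration as one mirror step and derived an $O(1/k)$ bound on the marginal error. Aubin-Frankowski, Korba and L\'eger~\cite{akl} developed this for couplings on measure spaces, and the viewpoint has led to online, continuous-time and accelerated variants~\cite{mensch,karimi,chenxu}. The constraints in these works are prescribed marginals. Convergence rates for more general linear constraints have been obtained by studying the projections directly~\cite{eckstein,peyre}.

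This leaves open how far the equivalence goes. Is the 0/1 assumption needed, or could another objective handle a general linear system? Can the constraints be inequalities, or curved? Would another mirror map do better? We answer these questions. Among systems of equations, nothing works beyond 0/1 rows with disjoint supports, up to row operations. Among convex sets the class is much larger, and it coincides with a classical family from combinatorial optimization, the generalized polymatroids.

\subsection{Mirror descent}
By a \emph{mirror map} we mean a Legendre function $\omega$ on $\R^d$~\cite[Section~26]{rockafellar} that is $C^2$ with positive definite Hessian on $U\eqdef\operatorname{int}\dom\omega$. Then $\grad$ is a $C^1$ diffeomorphism of $U$ onto an open convex set. The Bregman divergence and the mirror step on a function $f$ are
\begin{align*}
	D_\omega(x,y)=\omega(x)-\omega(y)-\ip{\grad(y)}{x-y},\qquad \grad(x^{k+1})=\grad(x^k)-\eta\nabla f(x^k).
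\end{align*}
A constant stepsize can be absorbed into $f$, so we take $\eta=1$ except in Section~\ref{sec:adaptive}. Stochastic mirror descent on $\sum_i f_i$ makes this step on a randomly chosen $f_i$. A function $f$ is \emph{1-relatively smooth} if $\omega-f$ is convex on $U$~\cite{bbt,lfn}.

Our main example is the entropy $\omega(x)=\sum_j x_j(\log x_j-1)$, for which $U=\{x:x>0\}$, $\grad(x)=\log x$ and $D_\omega=\KL$. Scalar functions, ratios and the product $\odot$ act on vectors coordinate-wise. We write $x(S)=\sum_{j\in S}x_j$, and $\1_S$ is the indicator vector of $S\subset\{1,\dotsc,d\}$.

\subsection{Bregman projections}
Call a set $C$ \emph{admissible} if it is closed, convex, contained in $\overline U$, and meets $U$. The inclusion costs no generality, because a projection sees only $C\cap\overline U$. For $x\in U$, the projection $\Pi_C(x)\eqdef\argmin_{z\in C}D_\omega(z,x)$ exists, is unique and lies in $U$~\cite{bb}. With $\cN_C(z)=\{\nu:\ip{\nu}{y-z}\le0\ \forall y\in C\}$ denoting the normal cone, it is characterized by
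\begin{align}
	z=\Pi_C(x)\quad\Longleftrightarrow\quad z\in C\cap U\ \text{ and }\ \grad(x)-\grad(z)\in\cN_C(z). \label{eq:opt}
\end{align}
Define
\begin{align*}
	g_C(x)\eqdef\grad(x)-\grad(\Pi_C(x)),\qquad f_C(x)\eqdef\inf_{z\in C\cap U}D_\omega(x,z).
\end{align*}
Note that $f_C$ minimizes over the second argument of $D_\omega$, and $\Pi_C$ over the first. We say that \emph{$\Pi_C$ is a mirror step} if $g_C=\nabla f$ on $U$ for some differentiable $f$. Nothing else is required of $f$.

\begin{lemma}\label{lem:lip}
	For admissible $C$, the maps $\Pi_C$ and $g_C$ are locally Lipschitz on $U$, and
	\begin{align}
		\ip{g_C(x)-g_C(y)}{\Pi_C(x)-\Pi_C(y)}\ge0\qquad\text{for all }x,y\in U. \label{eq:mono}
	\end{align}
\end{lemma}
\begin{proof}
	Inequality~\eqref{eq:mono} follows from~\eqref{eq:opt} and the definition of the normal cone. The conjugate of $\omega$ restricted to $C$ has the single subgradient $\Pi_C(x)$ at $\grad(x)$. It is therefore continuously differentiable on $\grad(U)$~\cite[Theorems~25.1 and~25.5]{rockafellar}, and $\Pi_C$ is continuous. For $x,y$ near a given point, their projections $z,z'$ thus lie in a ball on which $\omega$ is $\mu$-strongly convex for some $\mu>0$. By~\eqref{eq:mono},
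	\begin{align*}
		\mu\|z-z'\|^2\le\ip{\grad(z)-\grad(z')}{z-z'}\le\ip{\grad(x)-\grad(y)}{z-z'}.
	\end{align*}
	Since $\grad$ is locally Lipschitz, so are $\Pi_C$ and $g_C$.
\end{proof}

Minimization over the second argument is known to produce a mirror step on $f_C$; see the gradient formula of Bauschke, Combettes and Noll~\cite{bcn}, and also~\cite{la}. This is the implication (b)$\Rightarrow$(a) below. The point of the lemma is the converse: there is no other way for $\Pi_C$ to be a mirror step.

\begin{lemma}\label{lem:reverse}
	For any mirror map and any admissible $C$, the following are equivalent:
	\begin{enumerate}[(a)]
		\item $g_C=\nabla f$ for some differentiable $f:U\to\R$;
		\item $D_\omega(x,\Pi_C(x))=f_C(x)$ for all $x\in U$.
	\end{enumerate}
	In this case $f-f_C$ is constant, $f_C$ is convex and 1-relatively smooth, and
	\begin{align}
		\nabla^2\omega(z)(x-z)\in\cN_C(z)\qquad\text{whenever } z=\Pi_C(x). \label{eq:second}
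	\end{align}
\end{lemma}
\begin{proof}
	Assume (a) and put $h=\omega-f$, so that $\nabla h=\grad\circ\Pi_C$. We first show that $f$ and $h$ are convex. By Lemma~\ref{lem:lip} and Rademacher's theorem, $\Pi_C$ has a derivative $J$ at almost every $x$. Fix such an $x$, and let $z=\Pi_C(x)$, $H_x=\nabla^2\omega(x)$ and $H_z=\nabla^2\omega(z)$. Then $f$ is twice differentiable at $x$, so $G\eqdef\nabla^2f(x)=H_x-H_zJ$ is symmetric. Suppose that $Gv=\theta H_xv$ with $\theta\in\R$ and $v\ne0$. Then $Jv=(1-\theta)H_z^{-1}H_xv$. Taking $y=x+sv$ in~\eqref{eq:mono}, dividing by $s^2$ and letting $s\to0$ gives
	\begin{align*}
		0\le\ip{Gv}{Jv}=\theta(1-\theta)\ip{H_xv}{H_z^{-1}H_xv}.
	\end{align*}
	Hence all eigenvalues of $H_x^{-1/2}GH_x^{-1/2}$ lie in $[0,1]$, that is, $0\preceq G\preceq H_x$. So $f$ and $h$ have locally Lipschitz gradients and almost everywhere positive semidefinite Hessians. By mollification, both are convex on $U$.

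	Since $\nabla f=0$ on the convex set $C\cap U$, we may subtract a constant and assume that $f=0$ there. Now take any $x\in U$, let $z=\Pi_C(x)$, and join $z$ to $x$ by the curve
	\begin{align*}
		x_t=(\grad)^{-1}\bigl(\grad(z)+t\,g_C(x)\bigr),\qquad 0\le t\le1.
	\end{align*}
	By~\eqref{eq:opt}, $\Pi_C(x_t)=z$, so $\nabla h(x_t)=\grad(z)$ for all $t$. Integrating along the curve yields $h(x)=\omega(z)+\ip{\grad(z)}{x-z}$, which means $f(x)=D_\omega(x,z)$. For any $y\in C\cap U$, convexity of $h$ gives $h(x)\ge\omega(y)+\ip{\grad(y)}{x-y}$, which means $f(x)\le D_\omega(x,y)$. This proves (b) and $f=f_C$.

	Conversely, assume (b). The function $h=\omega-f_C$ is the supremum of the affine functions $\omega(y)+\ip{\grad(y)}{\cdot-y}$ over $y\in C\cap U$. At $x$ the supremum is attained by $y=\Pi_C(x)$, so $s(x)\eqdef\grad(\Pi_C(x))$ is a subgradient of $h$. As $s$ is continuous,
	\begin{align*}
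		0\le h(x')-h(x)-\ip{s(x)}{x'-x}\le\ip{s(x')-s(x)}{x'-x}=o(\|x'-x\|).
	\end{align*}
	Thus $\nabla h=s$ and $\nabla f_C=g_C$. Finally, \eqref{eq:second} is the first-order condition for $z$ to minimize $D_\omega(x,\cdot)$ over $C\cap U$.
\end{proof}

\subsection{Generalized polymatroids}
A \emph{generalized polymatroid}~\cite{franktardos} is a nonempty polyhedron
\begin{align*}
	\{z\in\R^d:\alpha(S)\le z(S)\le\beta(S)\ \text{ for all }S\subset\{1,\dotsc,d\}\},
\end{align*}
where $\beta$ and $-\alpha$ are submodular with values in $\R\cup\{+\infty\}$, vanish on $\emptyset$, and satisfy $\beta(S)-\alpha(T)\ge\beta(S\setminus T)-\alpha(T\setminus S)$ for all $S,T$. Call the vectors $\pm e_i$ and $e_i-e_j$ \emph{elementary}. Our proofs use only the following characterization, which goes back to Tomizawa (see~\cite[Section~17]{fujishigebook} and~\cite{fkpp}) and may be taken as the definition:
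\begin{quote}
	A nonempty polyhedron $C$ is a generalized polymatroid if and only if its tangent cone $T_C(z)$ at every $z\in C$ is generated by elementary vectors.
\end{quote}
Examples include the base and independence polytopes of matroids, and permutahedra. So is every nonempty set given by lower and upper bounds on $z(S)$ for $S$ in a laminar family, i.e.\ a family in which any two sets are nested or disjoint. Each of Sinkhorn's two constraints is of this kind.

It is classical that one point of such a set can minimize many separable objectives at once. See Huber and Strassen~\cite{huber}, Fujishige~\cite{fujishige} and Nagano and Aihara~\cite{nagano} for base polytopes, and Tamir~\cite{tamir} for generalized polymatroids. The implication (iii)$\Rightarrow$(ii) of Theorem~\ref{th:main} is an instance of this principle. The converses that we know of~\cite{huber,kruglyak} assume simultaneous optimality for a whole family of objectives. Ours assumes only that one vector field is a gradient.

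\section{Our results}
Given admissible sets $C_1,\dotsc,C_n$, consider the penalty problem
\begin{align}
	\min_x\ \sum_{i=1}^n f_{C_i}(x),\qquad f_{C_i}(x)=\inf_{z\in C_i,\,z>0}\KL(x\|z). \label{eq:penalty}
\end{align}
Our main theorem says exactly when projections are mirror steps on this objective, and shows that no other objective can help when they are not. It assumes neither polyhedrality nor smoothness of the set.

\begin{theorem}\label{th:main}
	Let $\omega$ be the entropy, and let $C\subset\R^d_+$ be a closed convex set that contains a strictly positive point. The following are equivalent:
	\begin{enumerate}[(i)]
		\item $\Pi_C$ is a mirror step on some differentiable function;
		\item for every $x>0$, the minimizer of $\KL(\cdot\|x)$ over $C$ also minimizes $\KL(x\|\cdot)$ over $C$;
		\item $C$ is a generalized polymatroid.
	\end{enumerate}
	In this case the function in (i) is $f_C$ up to a constant, it is convex and 1-relatively smooth, and
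	\begin{align*}
		\boxed{\ \grad(x^{k+1})=\grad(x^k)-\nabla f_C(x^k)\quad\Longleftrightarrow\quad x^{k+1}=\Pi_C(x^k).\ }
	\end{align*}
	With $\alpha(S)=\inf_{z\in C}z(S)$ and $\beta(S)=\sup_{z\in C}z(S)$, it is given for $x>0$ by
	\begin{align}
		f_C(x)=\int_0^1\max_S\{t\alpha(S)-x(S)\}\frac{dt}{t}+\int_1^\infty\max_S\{x(S)-t\beta(S)\}\frac{dt}{t}. \label{eq:formula}
	\end{align}
\end{theorem}
\begin{proof}
	Lemma~\ref{lem:reverse} gives (i)$\Leftrightarrow$(ii) and all the stated properties of $f_C$ except~\eqref{eq:formula}.

	Assume (iii). Every normal cone of $C$ is then defined by inequalities of the forms $\nu_i\le\nu_j$, $\nu_i\le0$ and $\nu_i\ge0$. Therefore,
	\begin{align}
		\nu\in\cN_C(z)\ \Longrightarrow\ \varphi(\nu)\in\cN_C(z)\quad\text{for every nondecreasing $\varphi:\R\to\R$ with $\varphi(0)=0$.} \label{eq:invariance}
	\end{align}
	Let $z=\Pi_C(x)$, so that $\nu=\log(x/z)\in\cN_C(z)$. The choice $\varphi(s)=e^s-1$ gives $x/z-\1\in\cN_C(z)$. This is the optimality condition for the convex function $\KL(x\|\cdot)$, so (ii) holds.

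	To prove~\eqref{eq:formula}, we use the following identity, which is checked by integrating each coordinate:
	\begin{align*}
		\KL(x\|z)=\int_0^1\sum_j(tz_j-x_j)_+\frac{dt}{t}+\int_1^\infty\sum_j(x_j-tz_j)_+\frac{dt}{t}.
	\end{align*}
	For $t>1$ and any $S$ we have $x(S)-t\beta(S)\le x(S)-tz(S)\le\sum_j(x_j-tz_j)_+$. Both inequalities are equalities for $S=\{j:x_j>tz_j\}$, because $\1_S\in\cN_C(z)$ by~\eqref{eq:invariance}. For $t<1$ the argument is the same with $S=\{j:x_j<tz_j\}$ and $-\1_S\in\cN_C(z)$.

	It remains to prove (i)$\Rightarrow$(iii). Call a subspace of $\R^d$ a \emph{block subspace} if it is spanned by the indicators of a possibly empty family of disjoint sets. There are finitely many block subspaces. For a convex set $F$, let $L_F$ be the linear space parallel to $\aff F$.

	\emph{Step 1: if $z\in C$ and $z>0$, then $W(z)\eqdef\spn\cN_C(z)$ is a block subspace.} Let $\nu\in\cN_C(z)$ and $t>0$. By~\eqref{eq:opt}, the point $z\odot e^{t\nu}$ projects to $z$, so~\eqref{eq:second} gives $e^{t\nu}-\1\in\cN_C(z)$. Hence
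	\begin{align*}
		\nu\odot\nu=\lim_{t\downarrow0}\frac{2}{t^2}\left(e^{t\nu}-\1-t\nu\right)\in W(z).
	\end{align*}
	Applying this to $\nu$, $\nu'$ and $\nu+\nu'$ shows that $\nu\odot\nu'\in W(z)$ for all $\nu,\nu'\in\cN_C(z)$. By bilinearity, $W(z)$ is closed under $\odot$. If $w\in W(z)$ and $c\neq0$, the indicator of $\{j:w_j=c\}$ is a polynomial in $w$ without constant term, so it lies in $W(z)$. Thus $W(z)$ is spanned by indicators. The sets whose indicators lie in $W(z)$ are closed under intersection and difference. So the minimal nonempty ones are disjoint, and their indicators span $W(z)$.

	\emph{Step 2: $C$ is a polyhedron.} We may assume that $C$ is not a point. A full-dimensional closed convex set is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique~\cite[Theorem~18.8]{rockafellar}. We apply this inside $\aff C$. At such a point $z$ we have $\cN_C(z)=L_C^\perp+\R_+a$ for a unit vector $a\in L_C$, and $a$ determines the half-space. If $z>0$, then $\R a=W(z)\cap L_C$, which by Step~1 leaves finitely many choices of $a$. If $z_j=0$ for some $j$, then $-e_j\in\cN_C(z)$. Moreover $e_j\notin L_C^\perp$, since $C$ contains a positive point. In this case $a$ is the normalized orthogonal projection of $-e_j$ onto $L_C$. Altogether, only finitely many half-spaces occur.

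	\emph{Step 3: $L_F^\perp$ is a block subspace for every nonempty face $F$ of $C$.} If $F$ contains a positive point, then any $z\in\ri F$ is positive and $L_F^\perp=W(z)$, so Step~1 applies. Otherwise, let $F'$ be a minimal face that contains both $F$ and a positive point. A facet of $F'$ that contains $F$ has no positive point, so by convexity it lies in some hyperplane $\{z:z_j=0\}$. This hyperplane does not contain $F'$, so the affine hull of the facet is $\aff F'\cap\{z:z_j=0\}$. The affine hull of a proper face is the intersection of the affine hulls of the facets containing it. Therefore,
	\begin{align*}
		L_F^\perp=L_{F'}^\perp+\spn\{e_j:j\in Z\}
	\end{align*}
	for some index set $Z$. This is a block subspace: remove $Z$ from the blocks of $L_{F'}^\perp$ and add its elements as singletons.

	\emph{Step 4: tangent cones.} The orthogonal complement of a block subspace is spanned by the vectors $e_i-e_j$ with $i,j$ in the same block and the vectors $e_i$ with $i$ in no block. So every $L_F$ is spanned by elementary vectors. In particular, every edge of $C$, bounded or not, is parallel to one. Let $z\in C$, and let $F$ be the face with $z\in\ri F$. Since $C\subset\R_+^d$, this face has a vertex $v$, and $T_C(z)=T_C(v)+L_F$. The cone $T_C(v)$ is generated by the directions of the edges at $v$. Hence $T_C(z)$ is generated by elementary vectors, which is (iii).
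\end{proof}

Closure under coordinate-wise products, as in Step~1, also appears in Ohara and Ishi's description of models that are both exponential and mixture families~\cite{ohara}. We list some consequences of the theorem.
\begin{enumerate}
	\item Random projections onto $C_1,\dotsc,C_n$ are stochastic mirror descent, with one summand for each set, if and only if every $C_i$ is a generalized polymatroid. The objective is then~\eqref{eq:penalty}. For $n=2$, deleting repeated projections leaves the alternating method, as in~\cite{mishchenko}.
	\item For $C=\{z\ge0:z(B)=b\}$, the two maxima in~\eqref{eq:formula} are $(tb-x(B))_+$ and $(x(B)-tb)_+$. So $f_C(x)=\KL(x(B)\|b)$, and we recover the theorem of~\cite{mishchenko}.
	\item Let $A$ be any real matrix such that $Az=b$ has a positive solution. The projection onto $\{z\ge0:Az=b\}$ is a mirror step if and only if the row space of $A$ is a block subspace. Necessity is Step~1, and for sufficiency the set is a product of simplices and half-lines. For one equation, the normal must be a multiple of a 0/1 vector.
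	\item In particular, no nontrivial homogeneous system qualifies, since a positive vector is not orthogonal to a nonzero indicator. This rules out the barycenter constraint $X_1^\top\1=X_2^\top\1$ and the martingale constraint.
	\item The set $\{X:0\le X\le\Theta,\ p^-\le X\1\le p^+,\ \1^\top X\1=m\}$ is given by laminar bounds. So capacities, inexact row sums and a partial mass can be imposed together in one mirror step, whenever this set is admissible.
\end{enumerate}

\subsection{Other mirror maps}
One might hope to cover more linear constraints by adapting the mirror map to them. Let $\omega(x)=\sum_j\phi_j(x_j)$ be a mirror map in which each $\phi_j$ is real analytic on the interior of its domain, and put $V_j=1/\phi_j''$. Split the coordinates into three classes: $j\in Q$ if $V_j$ is constant, $j\in E$ if $V_j$ is affine with slope $c_j\ne0$, and $j\in R$ otherwise.

For $j\in Q$, the function $\phi_j$ is quadratic. For $j\in E$, the substitution $y=V_j(x_j)/c_j^2$ turns its second derivative into $1/y$, and the Legendre property forces $y$ to range over $(0,\infty)$. Affine substitutions and added affine terms preserve condition (b) of Lemma~\ref{lem:reverse}. So we may and do assume that $\phi_j$ is the entropy for $j\in E$. The Burg and Fermi--Dirac entropies belong to the class $R$.

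\begin{theorem}\label{th:maps}
	Let $\omega$ be as above and let $C$ be an admissible polyhedron. Then $\Pi_C$ is a mirror step if and only if
	\begin{align*}
		C=C_Q\times C_E\times\prod_{j\in R}I_j,
	\end{align*}
	where $C_Q\subset\R^Q$ is any polyhedron, $C_E\subset\R_+^E$ is a generalized polymatroid, and the $I_j$ are intervals.
\end{theorem}
\begin{proof}
	Call $Q$, $E$ and the singletons of $R$ the \emph{groups}. If $C$ is a product over the groups, then condition (b) of Lemma~\ref{lem:reverse} holds if and only if it holds for each factor. It holds for $C_Q$ because the divergence is symmetric. It holds for $I_j$ because a continuous function of one variable is a derivative. For $C_E$ it is decided by Theorem~\ref{th:main}. So we only have to show that $C$ is a product whenever $\Pi_C$ is a mirror step.

	Let $F$ be a face of $C$ that meets $U$, let $W=L_F^\perp$, and take $z\in\ri F\subset U$. With $\psi_j=(\phi_j')^{-1}$, define for small $\nu\in W$
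	\begin{align*}
		w_j(\nu)=\frac{\psi_j(\phi_j'(z_j)+\nu_j)-z_j}{V_j(z_j)}.
	\end{align*}
	By~\eqref{eq:opt} and~\eqref{eq:second}, $w(\nu)\in W$ for small $\nu\in\cN_C(z)$. This cone has nonempty interior in $W$ and $w$ is analytic, so $w(\nu)\in W$ for all small $\nu\in W$. Since $\psi_j'=V_j\circ\psi_j$,
	\begin{align*}
		w_j(t\nu)=t\nu_j+\frac{t^2}{2}V_j'(z_j)\nu_j^2+\frac{t^3}{6}\left(V_j'(z_j)^2+V_j(z_j)V_j''(z_j)\right)\nu_j^3+O(t^4).
	\end{align*}

	Let $\nu\in W\setminus\{0\}$ have inclusion-minimal support $B$, and suppose that $B$ contains two indices $i\ne j$. By minimality, every vector of $W$ supported in $B$ is a multiple of $\nu$. This applies to the Taylor coefficients above, so for all $z\in\ri F$,
	\begin{align}
		\nu_iV_i'(z_i)=\nu_jV_j'(z_j),\qquad \nu_i^2V_i(z_i)V_i''(z_i)=\nu_j^2V_j(z_j)V_j''(z_j). \label{eq:taylor}
	\end{align}
	It also shows that the projection of $L_F$ onto $\R^B$ is the whole hyperplane orthogonal to $\nu$. Hence there is $v\in L_F$ with $v_i=1/\nu_i$ and $v_j=-1/\nu_j$. Differentiating the first identity in~\eqref{eq:taylor} along $v$ gives $V_i''(z_i)=-V_j''(z_j)$. By the second identity these two numbers have the same sign, so both vanish. As $z$ moves along $v$, the coordinates $z_i$ and $z_j$ sweep intervals, and analyticity makes $V_i$ and $V_j$ affine. By the first identity, their slopes are both zero or both nonzero. Thus $B$ lies in one group.

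	Any subspace is spanned by its vectors of minimal support. So $L_F^\perp$ is spanned by vectors that each involve one group. For $F=C$, these vectors give equations for $\aff C$. For a facet $F$ that meets $U$, one of them lies outside $L_C^\perp$ and defines the facet inequality. A facet that misses the open box $U$ lies, by convexity, in a hyperplane $\{z:z_j=\text{const}\}$ that bounds $U$, so its inequality involves one coordinate. Therefore $C$ is described by constraints that each involve one group, and it is a product.
\end{proof}

Among these mirror maps, then, only quadratic and entropic coordinates can be coupled by linear constraints. Unlike in Theorem~\ref{th:main}, polyhedrality has to be assumed here. For example, let $\omega(x)=-\log x_1-\log x_2$ and $C=\{z\ge0:z_1z_2\ge1\}$. With $r=\min\{1,\sqrt{x_1x_2}\}$, condition~\eqref{eq:opt} gives $\Pi_C(x)=x/r$, and $g_C$ is the gradient of $2(r-1-\log r)$.

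\subsection{Adaptive stepsizes}\label{sec:adaptive}
We return to the entropy. If the stepsize may depend on $x$, the projection onto any single hyperplane becomes a step on $\frac12(\ip{a}{x}-b)^2$, simply because $g_C(x)$ is parallel to $a$. This freedom gives nothing once the set also fixes the total mass, as it does when it prescribes a marginal.

\begin{theorem}\label{th:adaptive}
	Let $\omega$ be the entropy and let $C\subset\{z:\ip{\1}{z}=m\}$ be admissible. Suppose that $g_C(x)=\eta(x)\nabla f(x)$ on $U\setminus C$, where $f$ is differentiable and $\eta$ is positive and locally Lipschitz on that set. Then $C$ is a generalized polymatroid.
\end{theorem}
\begin{proof}
	Write $g=g_C$. Let $G(x)$ be its derivative, which exists almost everywhere, and let $\Omega=G-G^\top$. It suffices to show that $\Omega=0$ almost everywhere. Indeed, mollification and the Poincar\'e lemma then make $g$ a gradient on the convex set $U$, and Theorem~\ref{th:main} applies.

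	Every normal cone of $C$ contains $\pm\1$. So by~\eqref{eq:opt},
	\begin{align}
		g\bigl(x\odot e^{s\1+tg(x)}\bigr)=(1+t)g(x)+s\1\qquad\text{for } s\in\R,\ t>-1. \label{eq:fiber}
	\end{align}
	Differentiating at $s=t=0$ gives $Gx=\1$ and $G(x\odot g)=g$, where $g=g(x)$. Hence
	\begin{align}
		\ip{x\odot g}{\Omega x}=\ip{x\odot g}{\1}-\ip{g}{x}=0. \label{eq:skew}
	\end{align}
	The set $C$ has measure zero, so almost everywhere $G=\eta\nabla^2f+ga^\top$ with $a=\nabla\log\eta$. Thus $\Omega=ga^\top-ag^\top$. If this matrix is nonzero, it has rank two and its range contains $g(x)$. By~\eqref{eq:fiber} we have $g(2x)=g(x)+(\log2)\1$, and so $\Omega(2x)=\Omega(x)/2$. Therefore, for almost every $x$ with $\Omega(x)\ne0$, the range of $\Omega(x)$ contains $g(2x)$ as well, and hence $\1$.

	If $g(x)$ and $\1$ are linearly independent at such a point, then $\Omega=c(g\1^\top-\1g^\top)$ with $c\neq0$, and~\eqref{eq:skew} becomes
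	\begin{align*}
		\ip{x}{g\odot g}\ip{x}{\1}-\ip{x}{g}^2=0.
	\end{align*}
	This contradicts the strict Cauchy--Schwarz inequality. On the remaining set, where $g(x)$ is a multiple of $\1$, we have $\Pi_C(x)=mx/\ip{\1}{x}$. There $g$ agrees with the gradient of the smooth function $\KL(\ip{\1}{x}\|m)$. Two locally Lipschitz maps have equal derivatives at almost every point where they agree, so $\Omega=0$ almost everywhere on this set too.
\end{proof}

\subsection{New methods}
Theorem~\ref{th:main} lets us apply the standard analysis of relatively smooth minimization~\cite{bbt,lfn} to methods built from projections. Let $C_1,\dotsc,C_n$ be admissible generalized polymatroids and let $C_0$ be any admissible set. Starting from $x^0>0$, iterate
\begin{align}
	x^{k+1}=\Pi_{C_0}\Bigl(\bigl(\Pi_{C_1}(x^k)\odot\dots\odot\Pi_{C_n}(x^k)\bigr)^{1/n}\Bigr). \label{eq:method}
\end{align}
The infimum in~\eqref{eq:penalty} defines $f_{C_i}$ on all of $\R^d_+$. This extension vanishes on $C_i$, and it is convex because $\KL$ is jointly convex.

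\begin{corollary}\label{cor:rate}
	Let $f=\frac1n\sum_{i=1}^nf_{C_i}$. Whether or not the sets intersect, the values $f(x^k)$, $k\ge1$, are nonincreasing, and
	\begin{align*}
		f(x^k)-f(y)\le\frac{\KL(y\|x^0)}{k}\qquad\text{for all } y\in C_0,\ k\ge1.
	\end{align*}
\end{corollary}
\begin{proof}
	By Theorem~\ref{th:main}, the logarithm of the geometric mean in~\eqref{eq:method} is $\log x^k-\nabla f(x^k)$. So~\eqref{eq:opt} gives
	\begin{align*}
		\ip{\nabla f(x^k)}{x^{k+1}-y}&\le\ip{\log x^k-\log x^{k+1}}{x^{k+1}-y}\\
		&=\KL(y\|x^k)-\KL(y\|x^{k+1})-\KL(x^{k+1}\|x^k).
	\end{align*}
	Relative smoothness and convexity give $f(x^{k+1})\le f(y)+\ip{\nabla f(x^k)}{x^{k+1}-y}+\KL(x^{k+1}\|x^k)$. Hence $f(x^{k+1})-f(y)\le\KL(y\|x^k)-\KL(y\|x^{k+1})$. Taking $y=x^k$ for $k\ge1$ proves monotonicity, and summing over the iterations proves the bound.
\end{proof}

For $C_0=\R_+^d$, iteration~\eqref{eq:method} extends the Pinkhorn method of~\cite{mishchenko}. For $n=1$ it alternates two Bregman projections, and by Theorem~\ref{th:main}(ii) it is also the alternating minimization of Csisz\'ar and Tusn\'ady~\cite{ct}. With two marginal constraints, Corollary~\ref{cor:rate} is the bound of~\cite{leger,akl}. The same bound now covers, for example, the search for a common point of two matroid base polytopes, or for a coupling under capacities (see the appendix). It controls infeasibility only: to reach the projection of $x^0$ under inequality constraints, one generally needs Dykstra's corrections~\cite{benamou}.

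We have not classified the nonpolyhedral sets that work for other mirror maps, nor the Bregman proximal operators that are mirror steps. Lemma~\ref{lem:reverse} reduces the first question to deciding when the two projections coincide.

\begin{thebibliography}{99}
\small
\bibitem{akl} P.-C. Aubin-Frankowski, A. Korba, and F. L\'eger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. In \emph{NeurIPS}, 2022.
\bibitem{bbt} H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42, 2017.
\bibitem{bb} H. H. Bauschke and J. M. Borwein. Legendre functions and the method of random Bregman projections. \emph{J. Convex Anal.}, 4, 1997.
\bibitem{bcn} H. H. Bauschke, P. L. Combettes, and D. Noll. Joint minimization with alternating Bregman proximity operators. \emph{Pacific J. Optim.}, 2, 2006.
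\bibitem{benamou} J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, and G. Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 37, 2015.
\bibitem{chenxu} L. Chen and Z. Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267, 2026.
\bibitem{ct} I. Csisz\'ar and G. Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Suppl. 1, 1984.
\bibitem{cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{NIPS}, 2013.
\bibitem{eckstein} S. Eckstein and A. Lakhal. Exponential convergence of general iterative proportional fitting procedures. arXiv:2502.20264, 2025.
\bibitem{fkpp} A. Frank, T. Kir\'aly, J. Pap, and D. Pritchard. Characterizing and recognizing generalized polymatroids. \emph{Math. Program.}, 146, 2014.
\bibitem{franktardos} A. Frank and \'E. Tardos. Generalized polymatroids and submodular flows. \emph{Math. Program.}, 42, 1988.
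\bibitem{fujishige} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5, 1980.
\bibitem{fujishigebook} S. Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, 2nd edition, 2005.
\bibitem{huber} P. J. Huber and V. Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.}, 1, 1973.
\bibitem{karimi} M. R. Karimi, Y.-P. Hsieh, and A. Krause. Sinkhorn flow as mirror flow: a continuous-time framework for generalizing the Sinkhorn algorithm. In \emph{AISTATS}, 2024.
\bibitem{kruglyak} N. Kruglyak and E. Setterqvist. Discrete taut strings and real interpolation. \emph{J. Funct. Anal.}, 270, 2016.
\bibitem{leger} F. L\'eger. A gradient descent perspective on Sinkhorn. \emph{Appl. Math. Optim.}, 84, 2021.
\bibitem{la} F. L\'eger and P.-C. Aubin-Frankowski. Gradient descent with a general cost. arXiv preprint, 2023.
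\bibitem{lfn} H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{mensch} A. Mensch and G. Peyr\'e. Online Sinkhorn: optimal transport distances from sample streams. In \emph{NeurIPS}, 2020.
\bibitem{mishchenko} K. Mishchenko. Sinkhorn algorithm as a special case of stochastic mirror descent. arXiv:1909.06918, 2019.
\bibitem{nagano} K. Nagano and K. Aihara. Equivalence of convex minimization problems over base polytopes. \emph{Japan J. Indust. Appl. Math.}, 29, 2012.
\bibitem{ohara} A. Ohara and H. Ishi. Doubly autoparallel structure on the probability simplex. In \emph{Information Geometry and Its Applications}. Springer, 2018.
\bibitem{peyre} G. Peyr\'e. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
\bibitem{rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
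\bibitem{sinkhorn} R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly}, 74, 1967.
\bibitem{tamir} A. Tamir. Least majorized elements and generalized polymatroids. \emph{Math. Oper. Res.}, 20, 1995.
\end{thebibliography}

\appendix
\part*{Supplementary Material}
\section{Full formulation of Sinkhorn with capacities}
Let $p$, $q$ and $\Theta$ be positive, with $\Theta\1\ge p$ and $\Theta^\top\1\ge q$. Then
\begin{align*}
	C_1=\{X:0\le X\le\Theta,\ X\1=p\},\qquad C_0=\{X:0\le X\le\Theta,\ X^\top\1=q\}
\end{align*}
are admissible generalized polymatroids. Algorithm~\ref{alg:cap} is iteration~\eqref{eq:method} for this pair.

\begin{algorithm}[h]
\caption{Sinkhorn with capacities.}
\label{alg:cap}
\begin{algorithmic}[1]
	\Require Marginals $p,q$, capacities $\Theta$, matrix $X^0>0$
	\For{$k=0,1,2,\ldots$}
		\State $Y^k_{ij}=\min\{\Theta_{ij},\sigma_iX^k_{ij}\}$, with $\sigma>0$ chosen so that $Y^k\1=p$
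		\State $X^{k+1}_{ij}=\min\{\Theta_{ij},\tau_jY^k_{ij}\}$, with $\tau>0$ chosen so that $(X^{k+1})^\top\1=q$
	\EndFor
\end{algorithmic}
\end{algorithm}

To check that $Y^k=\Pi_{C_1}(X^k)$, write
\begin{align*}
	\log\frac{X^k_{ij}}{Y^k_{ij}}=-\log\sigma_i+\Bigl(\log\frac{\sigma_iX^k_{ij}}{\Theta_{ij}}\Bigr)_+.
\end{align*}
The first term is constant on each row. The second is nonnegative and vanishes unless $Y^k_{ij}=\Theta_{ij}$. So~\eqref{eq:opt} holds, and the column step is symmetric. Each $\sigma_i$ solves a monotone piecewise linear equation, and can be found by sorting the ratios $\Theta_{ij}/X_{ij}^k$. For any $X^*\in C_0\cap C_1$, Corollary~\ref{cor:rate} gives $\KL(X^k\|Y^k)\le\KL(X^*\|X^0)/k$ for all $k\ge1$.
\end{document}
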